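# Semilocal Convergence of a Fifth Order Method in Banach Spaces Close to the Kantorovich Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the fifth order method of Sharma and Gupta in Banach spaces. Let α be the Kantorovich product at the starting point, and assume that the domain contains an explicit ball. The semilocal theorem of Jaiswal and Panday needs a Lipschitz second derivative and α < 0.353. We prove convergence, with a priori error bounds and R-order at least three, for α ≤ 0.48 when only the first derivative is Lipschitz. No constant above 1/2 is possible. If the second derivative is Lipschitz, with normalized constant β, the R-order in this range is at least five. Convergence then also holds for α ≤ 1/2 − β/13 and, when β > 0, for α ≤ 1/2 − exp(−c/β), where c > 0 is absolute. The gap cannot be removed: for 0 < β ≤ 1 the method can break down at α = 1/2 − exp(−C₀β⁻¹⁶), where C₀ is absolute. An integral equation illustrates the results.

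**AMS Subject Classification:** 65J15, 47J25

**Key Words:** nonlinear equation, Banach space, semilocal convergence, recurrence relation, Kantorovich condition, error bound

## 1. Introduction

Many problems of applied mathematics lead to an equation $T(x)=0$, where $T:\Omega\subseteq X\to Y$ is differentiable, $X$ and $Y$ are Banach spaces, and $\Omega$ is open and convex. For Newton's method, convergence can be deduced from data at the starting point by the theorem of Kantorovich [1]; see Rall [2] for a treatment by recurrence relations. We consider the fifth order method of Sharma and Gupta [3]:

$$
\begin{aligned}
y_n&=x_n-\tfrac12\Gamma_nT(x_n),\\
z_n&=x_n-[T'(y_n)]^{-1}T(x_n),\\
x_{n+1}&=z_n-\big[2[T'(y_n)]^{-1}-\Gamma_n\big]T(z_n),
\end{aligned}\tag{1}
$$

where $\Gamma_n=[T'(x_n)]^{-1}$. We use the following conditions, with $\rho,k>0$ and $l\ge0$.

- **(A1)** $\Gamma_0$ exists and $\|\Gamma_0T(x_0)\|\le\rho$.
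- **(A2)** $\|\Gamma_0(T'(x)-T'(y))\|\le k\|x-y\|$ on $\Omega$.
- **(A3)** $T''$ exists and $\|\Gamma_0(T''(x)-T''(y))\|\le l\|x-y\|$ on $\Omega$.

Put $\alpha=k\rho$ and $\beta=l\rho^2$. For $\alpha>1/2$ the equation may have no solution, as $x^2/2-x+\alpha=0$ shows.

Jaiswal and Panday [4, Theorem 8] proved semilocal convergence of (1) with R-order five. Their proof uses (A1), the bounds $\|\Gamma_0\|\le\tau$ and $\|T''\|\le K$, and a Lipschitz constant $L$ for $T''$. These give (A2) and (A3) with $k=K\tau$ and $l=L\tau$. Besides an inequality involving $\beta$, they require $\alpha$ to lie below the first positive root of $up(u)=1$, where

$$p(u)=\frac{u(4-u)(6-u)}{(2-u)^3}+\frac2{2-u}.$$

This root is smaller than $0.353$.

Recurrence relations have been applied to many higher order methods [5, 6, 7]. Later papers on (1) and neighbouring fifth order schemes weaken the smoothness assumptions [8], restrict the domain on which constants are measured [9], or include a local analysis [10, 11]. The first two lines of (1) form the midpoint method, which is studied in [12, 13]. We know of no criterion for (1), in terms of $\alpha$ and $\beta$, that comes as close to $1/2$ as those below. Criteria using further data, such as center-Lipschitz constants, are not directly comparable with ours.

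Theorem 8 removes (A3) and admits every $\alpha\le12/25$, which is within four percent of the best possible constant. Under (A3) it reaches $1/2$ up to a gap that is exponentially small in $1/\beta$, and with no gap for quadratic operators. Theorem 9 shows that a gap is unavoidable for every $\beta>0$. We do not determine the exact threshold.

The method is invariant under affine changes of the variable and invertible linear changes of the equation. We therefore work with

$$F(\xi)=k\Gamma_0T(x_0+\xi/k),\qquad \xi\in D=k(\Omega-x_0),$$

and keep the letters $x_n,y_n,z_n$ for the iterates. Thus $x_0=0$, $F'(0)=I$, $\|F(0)\|\le\alpha$, and $F'$ is 1-Lipschitz. Under (A3), $F''$ is $\ell$-Lipschitz with $\ell=\beta/\alpha^2$. Write $F[u,v]=\int_0^1F'(u+\theta(v-u))\,d\theta$. The Banach lemma and the triangle inequality give

$$\|F'(x)^{-1}\|\le\frac1{1-\|x\|}\quad(\|x\|<1),\qquad \|F[u,v]-F'(y)\|\le\frac{\|u-y\|+\|v-y\|}2 .$$

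For $\alpha\le1/2$ put $\sigma=\sqrt{1-2\alpha}$ and $t=1-\sigma$, so that $t=\alpha+t^2/2$. We use Kantorovich's theorem in affine invariant form [1, 14]: *if $\overline B(0,t)\subset D$, then $F$ has a zero $x^*\in\overline B(0,t)$, and this is its only zero in $D\cap(\overline B(0,t)\cup B(0,1+\sigma))$.* By Taylor's formula, $\|x^*+F(0)\|\le t-\alpha$.

For the first iteration we write $y=y_0$, $z=z_0$ and

$$w=-F(0),\quad E=I-F'(y),\quad M=(I+E)(I-E)^{-1},$$
$$r=-F(z),\quad u=(I-E)^{-1}r,\quad d=(I+E)u .$$

Then $y=w/2$, $z=w+Ez$ and $x_1=z+Mr=z+d$. The two Taylor remainders

$$W(x)=F(y)+F'(y)(x-y)-F(x),\qquad P=F(0)+y-F(y)$$

satisfy $\|W(x)\|\le\|x-y\|^2/2$ and $\|P\|\le\|y\|^2/2$.

**Lemma 1.** *If $\alpha\le1/2$ and the points involved lie in $D$, then $r=W(z)-W(0)$ and*

$$x_1=w+Ey+M(W(z)+P),\tag{2}$$
$$(I-E)(x^*-z)=W(x^*)-W(0),\qquad (I-E)(x^*-x_1)=W(x^*)-W(z)-Er,\tag{3}$$
$$F(x_1)=\big(F[z,x_1]-2F'(y)+I\big)d-2E^2u.\tag{4}$$

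*Proof.* We have $F(x)=(I-E)(x-z)-W(x)+W(0)$. Taking $x=z$ and $x=x^*$ gives the formula for $r$ and the first identity in (3). The second follows from $(I-E)d=r+Er$.

Taking $x=y$ gives $P=Ey-W(0)$, so $x_1=z-MEy+M(W(z)+P)$. This is (2), because
$$z-MEy=(I-E)^{-1}(2I-E-E^2)y=w+Ey.$$
Finally, $F(x_1)=F[z,x_1]d-(I-E)u$ and $(I-2E)d=(I-E)u-2E^2u$, which give (4). □

We now introduce the scalar functions needed later. Let $h=\alpha/2$, $\bar z=\alpha/(1-h)$, $b=\bar z-h$, and

$$t_1=\alpha+h^2+\frac{(1+h)(h^2+b^2)}{2(1-h)},\qquad
\varepsilon_1=\frac{(b+t-h)(h^2+(t-h)^2)}{4(1-h)^2}+\frac{h(h^2+b^2)}{2(1-h)}.$$

For positive $\varepsilon,a,s$ put

$$\omega=\frac{\varepsilon^2}{2a},\quad m=\frac{\varepsilon+\omega}2,\quad \kappa=\frac{a+s-\omega}2,\quad \zeta=\frac{\varepsilon(\varepsilon+2\omega)}{4\kappa},$$
$$\Phi=\zeta\left[\Big(1+\frac ma\Big)\frac{m+\zeta/2}{\kappa}+\frac ma\right].\tag{5}$$

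Throughout, $q=13/54$ and $\lambda=25\alpha/12$.

**Lemma 2.**

(i) *The function $t_1$ increases with $\alpha$. Moreover $0.709<t_1(12/25)<0.71$ and $t_1(1/2)=1-q$.*

(ii) *If $\alpha\le12/25$, then $t_1\le\alpha+\alpha^2$, $\ t+\lambda^2/10\le\alpha+2\alpha^2$ and $\varepsilon_1\le0.187\lambda^3$.*

(iii) *If $\lambda\le1$ and $(\varepsilon,a,s)=(0.187\lambda^3,\,0.29,\,0.2)$, then $\kappa>0$, $\max\{\omega,\zeta\}\le\lambda^6/10$ and $\Phi\le\lambda^9/10$.*

(iv) *If $e=\varepsilon/s\le1/2$ and $a=s-\varepsilon$, then*
$$\omega\le\varepsilon e,\quad m\le\tfrac34\varepsilon,\quad\kappa\ge\tfrac58s,\quad\zeta\le\tfrac45\varepsilon e,\quad\Phi\le\tfrac{10}3\varepsilon e^2\le\tfrac56\varepsilon.$$

*Proof.* The ratios $b/\alpha$ and $(t-h)/\alpha$ increase with $\alpha$. Hence so do $(t_1-\alpha)/\alpha^2$ and $\varepsilon_1/\alpha^3$. At $\alpha=12/25$ we have $h=6/25$, $b=186/475$ and $t=4/5$, which give $t_1=0.7096\ldots$ and $\varepsilon_1=0.1861\ldots$. For $\alpha\le12/25$ we also have $t\le5\alpha/3$, so $t\le\alpha+\frac{25}{18}\alpha^2$, while $\lambda^2/10<0.44\alpha^2$. These facts and a substitution at $\alpha=1/2$ prove (i) and (ii).

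In (iii) we obtain in turn $\omega\le0.0603\lambda^6$, $m\le0.1237\lambda^3$, $\kappa\ge0.2148$ and $\zeta\le0.067\lambda^6$. The bracket in (5) is then at most $1.48\lambda^3$.

In (iv), the first four bounds follow from $a\ge s/2$ and $\kappa=s-m$. The bracket is at most $(\frac74\cdot\frac{38}{25}+\frac32)e=4.16e$. □

## 2. Recurrence Relations for the Method

We estimate the first iteration from the starting point and the later ones from the solution. Throughout this section $\alpha\le1/2$ and $\overline B(0,t)\subset D$.

**Lemma 3.** *If $\overline B(0,t_1)\subset D$, the first iteration is defined, $y,z,x_1\in\overline B(0,t_1)$, and $\|x_1-x^*\|\le\varepsilon_1$.*

*Proof.* We have $\|E\|\le\|y\|\le h$. Hence $\|z\|\le\bar z$ and $\|z-y\|=\|y+Ez\|\le b$. Here $\bar z\le t_1$, since $\bar z=\alpha+h^2+h^2(1+h)/(1-h)$ and $b\ge h$. Identity (2) gives $\|x_1\|\le t_1$.

Next, $\|r\|\le(h^2+b^2)/2$ and $\|x^*-y\|\le\|x^*-w\|+h\le t-h$. By (3),
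$$\|x^*-z\|\le\frac{h^2+(t-h)^2}{2(1-h)}.$$
Also $\|W(x^*)-W(z)\|\le\frac12(b+t-h)\|x^*-z\|$. The second identity in (3) completes the proof. □

Let $x^+$ denote the result of one iteration from a point $x\in D$. In the next two lemmas, $y$ and $z$ are the intermediate points of that iteration, and $w=2y-x$.

**Lemma 4.** *Suppose that $\|x-x^*\|\le\varepsilon$, $\|x\|\le1-a$, $\|x^*\|\le1-s$ and $\kappa>0$, and that $\overline B(x^*,\max\{\omega,\zeta,\Phi\})\subset D$. Then $x^+$ is defined, and*
$$\|w-x^*\|\le\omega,\qquad\|z-x^*\|\le\zeta,\qquad\|x^+-x^*\|\le\Phi.$$

*Proof.* Write $\Gamma_x=F'(x)^{-1}$. The identity $w-x^*=\Gamma_x(F'(x)-F[x^*,x])(x-x^*)$ gives the first bound. It follows that $y\in D$, that $\|y-x\|$ and $\|y-x^*\|$ are at most $m$, and that $\|y\|\le1-\kappa$. Thus $\Gamma_y=F'(y)^{-1}$ exists, $\|\Gamma_y\|\le1/\kappa$, and

$$z-x^*=\Gamma_y\big(F'(y)-F[x^*,x]\big)(x-x^*).\tag{6}$$

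The point $y$ lies within $\omega/2$ of the midpoint of $[x^*,x]$. So the difference of operators in (6) has norm at most $\varepsilon/4+\omega/2$, which gives the second bound.

Put $\Delta=F'(y)-F'(x)$, $J=F[x^*,z]$ and $M=2\Gamma_y-\Gamma_x=(I-\Gamma_x\Delta)\Gamma_y$. Then

$$x^+-x^*=(I-MJ)(z-x^*),\qquad I-MJ=\Gamma_x\Delta+M(F'(y)-J).\tag{7}$$

Since $\|\Gamma_x\Delta\|\le m/a$ and $\|F'(y)-J\|\le m+\zeta/2$, the third bound follows. □

If $F''$ is Hölder continuous with constant $H$ and exponent $\nu\in(0,1]$, integration and the inequality $2^\nu\le1+\nu$ give

$$\|F'(x+v)+F'(x-v)-2F'(x)\|\le H\|v\|^{1+\nu}.\tag{8}$$

**Lemma 5.** *Let $\alpha<1/2$, $\varepsilon=\|x-x^*\|$, $e=\varepsilon/\sigma\le1/2$ and $\overline B(x^*,\varepsilon)\subset D$. Then the iteration from $x$ is defined, its points lie in this ball, and $\|x^+-x^*\|\le\frac{10}3\sigma e^3$. If $F''$ is Hölder continuous as above, then also*
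$$\|x^+-x^*\|\le\tfrac12(4+H\sigma^\nu)^2\sigma e^{3+2\nu}.$$

*Proof.* The first assertion follows from Lemma 4 and Lemma 2(iv), with $s=\sigma$.

For the second, put $H_1=H\sigma^\nu$. By (8), $F[x^*,x]$ differs from $F'((x+x^*)/2)$ by at most $H\varepsilon^{1+\nu}/8$. Hence (6) gives
$$\|z-x^*\|\le\frac\varepsilon\kappa\Big(\frac\omega2+\frac{H\varepsilon^{1+\nu}}8\Big)\le\frac15(4+H_1)\varepsilon e^{1+\nu}.$$
Since $\Gamma_x-M=2\Gamma_x\Delta\Gamma_y$, we can rewrite (7) as
$$I-MJ=2\Gamma_x\Delta\Gamma_y\Delta+M\big[(2F'(y)-F'(x)-F'(w))+(F'(w)-J)\big].$$
Now $\|M\|\le2.8/\sigma$, so (8) gives
$$\|I-MJ\|\le3.6e^2+\frac{2.8}\sigma\Big(Hm^{1+\nu}+\omega+\frac\zeta2\Big)\le2.1(4+H_1)e^{1+\nu}.$$
Multiplying the two bounds proves the lemma. □

To pass beyond $12/25$ we move the centre, as in Kantorovich's original induction. Suppose that $\overline B(0,1)\subset D$, $\|p\|\le1-a$ and $\|F(p)\|\le\alpha'a^2$, where $a>0$ and $\alpha'\le1/2$. Put

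$$F_p(\xi)=a^{-1}F'(p)^{-1}F(p+a\xi).\tag{9}$$

This operator is normalized in the same way as $F$, with $\alpha'$ and $a\ell$ in place of $\alpha$ and $\ell$. Its domain contains $\overline B(0,1)$. By uniqueness, its zero in that ball corresponds to $x^*$.

**Lemma 6.** *Let $12/25\le\alpha\le1/2$ and $\overline B(0,1)\subset D$, and let (A3) hold with $\ell\le30(1-2\alpha)$. Then $\|F(x_1)\|\le\alpha(1-t_1)^2$.*

*Proof.* We use the notation of Lemma 1. Let $f(s)=s^2/2-s+\alpha$, and put
$$\bar r=f(\bar z)=\tfrac12\bar z(\bar z-\alpha),\qquad\bar u=\frac{\bar r}{1-h},\qquad\bar d=(1+h)\bar u.$$
Applied to the scalar operator $-f$, identities (2) and (4) give
$$t_1=\bar z+\bar d,\qquad f(t_1)=(\bar z-\alpha+\bar d/2)\bar d+2h^2\bar u.$$
Note that $\bar z\le2/3$, $\bar z-\alpha\le1/6$ and $\bar d\le5/54$.

We have $r=(F'(y)-F[0,z])z$ and $\|z-w\|\le\bar z-\alpha$. Comparing both operators with $F'(z/2)$ and using (8), we get
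$$\|r\|\le\bar r+\ell\bar z^3/24\le\bar r+\ell/81.$$
Hence $\|u\|\le\bar u+4\ell/243$ and $\|d\|\le\bar d+5\ell/243$. By (8) again, $\|F'(w)-2F'(y)+I\|\le\ell/16$. Therefore (4) gives

$$
\begin{aligned}
\|F(x_1)\|&\le\big(\bar z-\alpha+\tfrac12\|d\|+\tfrac{\ell}{16}\big)\|d\|+2h^2\|u\|\\
&\le f(t_1)+\tfrac7{27}\cdot\tfrac{5\ell}{243}+\tfrac12\big(\tfrac{5\ell}{243}\big)^2+\tfrac\ell{16}\big(\tfrac5{54}+\tfrac{5\ell}{243}\big)+\tfrac\ell{486}\\
&\le f(t_1)+0.0132\ell+0.0015\ell^2.
\end{aligned}
$$

Since $\ell\le6/5$, this is at most $f(t_1)+0.015\ell$. With $a=1-t_1<0.3$ we have $2f(t_1)=a^2-(1-2\alpha)$. Thus
$$2\|F(x_1)\|\le a^2-\tfrac1{10}(1-2\alpha)\le2\alpha a^2.\qquad\square$$

The next lemma compares the iterate with an auxiliary point at which the Kantorovich condition holds with no loss. That point is obtained by correcting the classical Newton–secant step [15].

**Lemma 7.** *There are absolute constants $\bar\theta\in(0,1)$ and $C\ge1$ with the following property. Let $\overline B(0,1)\subset D$, and let (A3) hold with $\ell\le\bar\theta$. Then there is a point $p$ with $\|p\|\le1-q$ and $\|F(p)\|\le q^2/2$ such that, for $\|x\|\le\bar\theta$, the iteration from $x$ is defined, its intermediate points lie in the unit ball, and*
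$$\|x^+-p\|\le q\big(\|x\|+C\|x\|^2+C\ell\big).$$

*Proof.* Let $w=-F(0)$ and $A=F[0,w]$. Define
$$\tilde z=A^{-1}w,\quad\tilde u=-A^{-1}F(\tilde z),\quad\tilde d=\tilde u+(A-F'(w))\tilde u,\quad p=\tilde z+\tilde d.$$
Both $\|A-I\|$ and $\|A-F'(w)\|$ are at most $1/4$. So $\|\tilde z\|\le2/3$ and $\|\tilde z-w\|\le1/6$. The identity $F(\tilde z)=(F[w,\tilde z]-A)(\tilde z-w)$ gives $\|F(\tilde z)\|\le1/18$. Hence
$$\|\tilde u\|\le\tfrac2{27},\quad\|\tilde d-\tilde u\|\le\tfrac1{54},\quad\|\tilde d\|\le\tfrac5{54},\quad\|p\|\le1-q.$$
Moreover,
$$F(p)=(F[\tilde z,p]-F'(w))\tilde d+(F'(w)-I)(\tilde d-\tilde u),$$
so that $\|F(p)\|\le(\frac16+\frac5{108})\frac5{54}+\frac1{108}=q^2/2$.

Let $Q(x)=x-w-\frac12B(x,x)$ be the second order Taylor polynomial of $F$ at $0$. Then $\|B\|\le1$, and both $\|F-Q\|$ and $\|F'-Q'\|$ are at most $\ell$ on the unit ball. Let $S$ be the iteration map of (1) for $Q$. When the construction of $p$ is applied to $Q$, it yields exactly $S(0)$, because $Q[0,w]=Q'(w/2)$.

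Both constructions use a fixed number of sums, products, inversions and evaluations of the operator or of its (averaged) derivative. For $Q$ and $x=0$, the evaluation points have norm at most $2/3$, and the inverted operators lie within $1/4$ of $I$. Also $Q,Q',Q''$ are bounded by $2$ on the unit ball. The Neumann series therefore gives absolute constants $\bar\theta$ and $C_1$ such that, for $\|x\|,\ell\le\bar\theta$, all the steps are defined within the unit ball and
$$\|x^+-S(x)\|\le C_1\ell,\qquad\|p-S(0)\|\le C_1\ell,\qquad\|S''(x)\|\le C_1.$$

It remains to prove $\|S'(0)\|\le q$. Use the notation of Lemma 1 for $Q$, and put $\Gamma=(I-E)^{-1}$. Here $E=B(w/2,\cdot)$ and $r=\frac12B(z,z-w)$, so $\|u\|\le2/27$. Differentiate the iteration with respect to its starting point at $0$, in a unit direction $\xi$. The derivatives of the Newton point and of $z$ are
$$\dot w=B(\xi,w),\qquad\dot z=\tfrac12\Gamma\big[B(\xi,z-w)+B(\dot w,z)\big].$$
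Thus $\|\dot w\|\le1/2$ and $\|\dot z\|\le1/3$. Next, $I-MQ'(z)=2\Gamma E^2+MB(z-w,\cdot)$, and
$$\dot Mr=\Gamma B(\xi+\dot w,u)-B(\xi,r)=\Gamma B(\dot w,u)+\Gamma EB(\xi,u)+B(\xi,Eu).$$
Since $S'(0)\xi=(I-MQ'(z))\dot z+\dot Mr$, we conclude that
$$\|S'(0)\xi\|\le\big(\tfrac16+\tfrac5{18}\big)\tfrac13+\big(\tfrac23+\tfrac13+\tfrac14\big)\tfrac2{27}=q.\qquad\square$$

## 3. Semilocal Convergence

We state the main result in the original variables. Put $c=\bar\theta/(80C^2)$, with the constants of Lemma 7.

**Theorem 8.** *Let (A1) and (A2) hold, and suppose that one of the following conditions is satisfied:*

(a) $\alpha\le12/25$;

(b) *(A3) holds and* $12/25<\alpha\le1/2-\beta/13$;

(c) *(A3) holds, $\beta>0$ and* $12/25<\alpha\le1/2-\exp(-c/\beta)$.

*Let $R=1+2\alpha$ in case (a) and $R=1/\alpha$ otherwise, and assume that $\overline B(x_0,R\rho)\subset\Omega$. Then method (1) is well defined, the points $x_n,y_n,z_n$ lie in this ball, and $x_n$ converges to a solution $x^*\in\overline B(x_0,t/k)$. This is the only solution in $\Omega\cap\big(\overline B(x_0,t/k)\cup B(x_0,(1+\sigma)/k)\big)$.*

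*In case (a), $k\|x_1-x^*\|\le0.187\lambda^3$ and*
$$k\|x_n-x^*\|\le\frac1{10}\Big(\frac56\Big)^{(3^{n-2}-1)/2}\lambda^{3^n},\qquad n\ge2.\tag{10}$$
*In case (b), $k\|x_n-x^*\|\le(1-t_1)^n$ for all $n$.*

*If $\alpha<1/2$, put $e_n=k\|x_n-x^*\|/\sigma$. Then $e_n\le1/2$ and $e_{n+1}\le\frac{10}3e_n^3$ for all large $n$, and for all $n\ge2$ in case (a). If in addition $\Gamma_0T''$ is Hölder continuous on $\Omega$, with constant $H$ and exponent $\nu\in(0,1]$, then for the same $n$*
$$e_{n+1}\le\tfrac12\big(4+H\sigma^\nu k^{-1-\nu}\big)^2e_n^{3+2\nu}.\tag{11}$$
*In particular, under (A3) and $\alpha<1/2$ the R-order is at least five.*

*Proof.* We work with $F$. Existence and uniqueness follow from Kantorovich's theorem.

(a) By Lemma 2(ii), the ball $\overline B(0,\alpha+2\alpha^2)\subset D$ contains $\overline B(0,t_1)$ and $\overline B(x^*,\lambda^2/10)$. Lemma 3 gives $\|x_1\|\le0.71$ and $\|x_1-x^*\|\le0.187\lambda^3$. Since $\sigma\ge1/5$, Lemma 4 and Lemma 2(iii) give
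$$\|x_2-x^*\|\le\lambda^9/10\le\sigma/2.$$
Lemma 5 now applies at every later step, and gives $\|x_{n+1}-x^*\|\le\frac{250}3\|x_n-x^*\|^3$. Induction proves (10).

(b) Here $\ell=\beta/\alpha^2\le30(1-2\alpha)$. Apply (9) with $p=x_1$ and $a=1-t_1$. By Lemmas 3 and 6, the new operator satisfies the hypotheses of Lemma 6 with the same $\alpha$. The argument can therefore be repeated indefinitely. It produces nested balls $\overline B(x_n,a^n)$, each containing $y_n$, $z_n$ and $x^*$.

(c) Since $\exp(-c/\beta)<1/50$, we have $c/\beta>3$. We may increase $\ell$ to $5\beta$, and then $2C\ell\le\bar\theta$. Apply (9) repeatedly, with $a=q$, $\alpha'=1/2$ and the points supplied by Lemma 7. After $n$ changes of centre, the second derivative is $q^n\ell$-Lipschitz. Let $\theta_n$ be the norm of $x_n$ in the coordinates then in use. We have $\theta_0=0$, and as long as $\theta_n\le\bar\theta$,
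$$\theta_{n+1}\le\theta_n+C\theta_n^2+Cq^n\ell.$$

Let $N=\lfloor1/(8C^2\ell)\rfloor$. By induction $\theta_n\le2C\ell$ for $n\le N$, because
$$4NC^3\ell^2+\frac{C\ell}{1-q}\le2C\ell.$$
In each of these coordinate systems $x^*$ lies in the closed unit ball. Hence $\|x_N-x^*\|\le2q^N$.

By the choice of $c$, we have $N-1\ge2c/\beta-2\ge c/\beta$. Since $q^2<1/17$,
$$16q^{2N}\le17^{1-N}\le\exp(-c/\beta)\le\sigma^2.$$
Thus $\|x_N-x^*\|\le\sigma/2$, and Lemma 5 applies from this index on.

In every case with $\alpha<1/2$, the estimates for $e_n$ are those of Lemma 5. □

The hypotheses of [4, Theorem 8] imply case (a), including the condition on the domain, since the radius used there is at least $p(\alpha)\rho\ge(1+7\alpha/2)\rho$. Our location ball is smaller and our uniqueness ball is larger. For quadratic operators, (a) and (b) cover the whole range $\alpha\le1/2$. At $\alpha=1/2$ the bound $q^n$ in (b) is attained by $T(x)=x^2/2-x+1/2$ with $x_0=0$.

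We now show that the exponential gap in (c) is necessary, up to the power of $\beta$.

**Theorem 9.** *There is an absolute constant $C_0$ with the following property. Let $0<\beta\le1$ and $\alpha=1/2-\exp(-C_0\beta^{-16})$. Then there is an operator on a finite dimensional real normed space which satisfies (A1)–(A3) on the whole space, with $k\rho=\alpha$ and $l\rho^2=\beta$, and for which method (1) meets a singular derivative after finitely many steps.*

*Proof.* Apart from $\alpha,\beta,q$ and the iterates, the notation in this proof is local. The letter $C$ denotes absolute constants, which may change from line to line.

*Step 1: the operator.* Define $g$ and $\chi$ by $g(0)=g'(0)=\chi(0)=\chi'(0)=0$ and
$$g''(s)=\beta\min\{1,(\tfrac12-s)_+\},\qquad\chi''(s)=\beta\min\{1,(s-\tfrac\beta{24})_+\}.$$
Then $g(1/2)=\beta/24$ and $g'(1/4)/2=3\beta/64$. Put
$$\chi_*=\chi(3\beta/64)=\frac{\beta^4}{6\cdot192^3},\qquad a_0=q+\tfrac53\chi_*,\qquad\eta=\frac{\chi_*}{a_0}.$$
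For positive integers $N$ and $n_*$ to be chosen, let $c_j=a_0q^{jn_*}$ and $\Lambda=\operatorname{diag}\big(1/(1+c_j)\big)_{j=1}^N$.

Give $\mathbb R^N$ the norm $\|V\|=|V_1|+\sum_{j<N}|V_{j+1}-V_j|$. The vector $\mathbf 1=(1,\dots,1)$ has norm one. The diagonal entries of $\Lambda$ increase and lie in $(0,1)$, so testing on the step vectors $(0,\dots,0,1,\dots,1)$ gives $\|\Lambda\|\le1$. The quadratic form $\Pi(V)=\frac12\sum_{j<N}(V_{j+1}-V_j)^2$ satisfies $\|\Pi''\|\le1$.

For $x=(s_1,s_2,s_3,V,u)$ put $\|x\|=|s_1|+|s_2|+|s_3|+\|V\|+|u|$ and $m=s_1+s_2+s_3$. Define $F(x)=x-G(x)$, where
$$G(x)=\Big(\alpha,\ \ g(s_1),\ \ \tfrac12m^2-g(s_1)-\chi(s_2),\ \ m\Lambda V+\chi(s_2)\mathbf 1,\ \ mu+\Pi(V)\Big).$$
Since $0\le g'',\chi''\le1$, checking each pair of the five blocks gives $\|G''\|\le1$. Also $G''$ is $2\beta$-Lipschitz, $F'(0)=I$ and $\|F(0)\|=\alpha$. Thus (A1)–(A3) hold at $x_0=0$ with $k=1$, $\rho=\alpha$ and $l=\beta/\alpha^2$. In Steps 2–4 we take $\alpha=1/2$.

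*Step 2: the first iteration.* The sum of the first three equations is $m-\alpha-m^2/2+\chi(s_2)=0$. In the coordinates $(s_1,s_2,m,V,u)$ the derivative is block triangular, and we find
$$y_0=(\tfrac14,0,\tfrac14,0,0),\qquad z_0=(\tfrac12,\tfrac{3\beta}{64},\tfrac23,0,0),$$
$$x_1=\big(\tfrac12,\ \tfrac\beta{24},\ 1-a_0,\ \chi_*[2(I-\Lambda/4)^{-1}-I]\mathbf 1,\ 0\big).$$
From now on $s_1$ and $s_2$ do not change, and $\chi,\chi'$ vanish at $s_2$. With $a=1-m$, the method therefore acts as it does on the system
$$a^2/2=0,\qquad(a+c_j)V_j=0,\qquad au-\Pi(V)=0.\tag{12}$$

Let $(a_i,V^{(i)},u_i)$ be the coordinates of $x_{i+1}$, so that $a_i=a_0q^i$. Put
$$H^{(i)}=V^{(i)}/a_i,\qquad R_i=u_i/a_i-\Pi(H^{(i)}),\qquad\gamma_{j,i}=c_j/a_i=q^{jn_*-i}.$$
Then $\eta\le H_j^{(0)}\le5\eta/3$ and $R_0\le0$.

*Step 3: a later iteration.* By homogeneity we may take $a_i=1$, with $c_j$ replaced by $\gamma_{j,i}$. Write $H=H^{(i)}$, and make the linear substitution
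$$\tilde V=V-aH,\qquad\tilde u=u-\Pi'(H)\tilde V-a(\Pi(H)+R_i).$$
The current point has $\tilde V=0$ and $\tilde u=0$. The last expression in (12) becomes $a\tilde u-\Pi(\tilde V)+R_ia^2$, and we remove its final term by means of the first equation. At $y$, $z$ and $x^+$, the variable $a$ equals $3/4$, $1/3$ and $q$.

Put $\gamma=\gamma_{j,i}$ and $A=(1+\gamma)(3+4\gamma)$. Solving the triangular systems shows that the $\tilde V_j$-components of $y$, $z$, $-F'(y)^{-1}F(z)$ and $x^+$ are $H_j$ times
$$\varphi_1=-\frac\gamma{4(1+\gamma)},\qquad\varphi_2=-\frac{2\gamma(3+2\gamma)}{3A},\qquad\varphi_3=\frac{2\gamma(16\gamma^2+30\gamma-9)}{27A(3+4\gamma)},$$
$$\varphi_4=-\frac{\gamma(369+849\gamma+712\gamma^2+208\gamma^3)}{54A^2},$$
respectively. Hence $H_j^{(i+1)}=\mu(\gamma)H_j^{(i)}$, where
$$\mu(\gamma)=1+\frac{\varphi_4}q=\frac{117+177\gamma+100\gamma^2+16\gamma^3}{13A^2}.$$
We have $0<\mu<1$ and $1-\mu\le C\gamma$, and $\mu\le q$ for $\gamma\ge1$. The vector $\varphi=(\varphi_1,\dots,\varphi_4)$ satisfies $|\varphi(\gamma)|\le C\min\{\gamma,1\}$.

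Suppose for a moment that $\Pi$ is the square of a single linear form, whose four corresponding values are $v=(v_1,\dots,v_4)$. Then $\tilde u$ equals $0$ at $y$ and $\frac83v_1v_2$ at $z$, while at $x^+$ it equals
$$U(v)=\tfrac{32}{27}v_1v_2+\tfrac{16}3v_1v_3+\tfrac53v_2^2.$$
These values depend linearly on $\Pi$. Therefore, with $J(v)=U(v)/q-v_4^2/q^2$ and $d_{j,i}=H_j^{(i)}\varphi(\gamma_{j,i})$,
$$R_{i+1}-R_i=\tfrac12\sum_{j<N}J(d_{j+1,i}-d_{j,i}).\tag{13}$$

Substitution gives
$$U(\varphi)=\frac{4\gamma^2(63+64\gamma+20\gamma^2)}{27A^2},\qquad|\varphi_4|\ge\frac{\gamma(87+52\gamma)}{54A}.$$
Since $104(63+64\gamma+20\gamma^2)<(87+52\gamma)^2$, it follows that
$$J(\varphi(\gamma))<0\qquad\text{for every }\gamma>0.\tag{14}$$

*Step 4: summation.* The properties of $\mu$ and $\varphi$ give
$$|d_{j,i}|\le C\eta q^{|i-jn_*|},\qquad H_j^{(jn_*)}\ge\eta\prod_{i\ge1}\mu(q^i),$$
and the product is positive. Sum (13) over $0\le i<i_*=(N+1)n_*$, using
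$$J(d'-d)\le J(d')+J(d)+C|d||d'|.$$
By (14), all the terms $J(d_{j,i})$ are negative. For each $j$, the term with $i=jn_*$ is at most $-c_*\eta^2$, where $c_*>0$ is absolute. For each $j$, the mixed terms add up to at most $C\eta^2(n_*+2)q^{n_*}$.

Fix $n_*$ as a sufficiently large absolute constant. Then $R_{i_*}\le-\frac12c_*(N-1)\eta^2$. Moreover $H_j^{(i_*)}\le\frac53\eta q^{i_*-jn_*}$, so $\Pi(H^{(i_*)})\le C\eta^2$. We can therefore choose $N\le C\eta^{-2}$ such that $u_{i_*}/a_{i_*}\le-2$. Thus $i_*\le C\beta^{-8}$, and
$$m-u\ge1+a_{i_*}\qquad\text{at the point }x_{i_*+1}.\tag{15}$$

*Step 5: conclusion.* The formulas above show that all points used in these iterations have norm at most $Ci_*$. The diagonal blocks of the inverted derivatives are $1,\,1,\,a,\,I-m\Lambda,\,a$, with $q^{i_*+2}\le a\le1$. Hence their inverses have norm at most $C^{i_*}$.

By the Neumann series, each iteration magnifies a sufficiently small change of the point and of $\alpha$ by at most $C^{i_*}$. A change of size at most $C^{-i_*}$ is sufficiently small, with a suitable $C$. So if $\alpha$ is lowered by at most $\exp(-Ci_*^2)$, with $C$ large, the iterations remain defined. By (15), we still have $m-u>1$ at $x_{i_*+1}$. This covers $\alpha=1/2-\exp(-C_0\beta^{-16})$ for a suitable absolute $C_0$.

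For this $\alpha$, let $\vartheta\in(0,1)$ be the reciprocal of $m-u$ at $x_{i_*+1}$. Adjoin a real coordinate $\xi$, with norm $\|x\|+|\xi|$, and the equation
$$\big(1-\vartheta(m-u)\big)\xi=0.$$
Since $|m-u|\le\|x\|$, the constants $k,l,\rho$ are unchanged. Starting from the origin, $\xi$ stays zero and the other coordinates move as before. The derivative is singular at $x_{i_*+1}$, so the method breaks down there or earlier. □

Let $\alpha^*(\beta)$ be the supremum of the numbers $a$ such that (1) is defined and converges to a solution whenever (A1)–(A3) hold with $\Omega=X$, $k\rho\le a$ and $l\rho^2\le\beta$. Theorems 8 and 9 give the following.

**Corollary 10.** *We have $\alpha^*(0)=1/2$, and for $0<\beta\le1$,*
$$\exp(-C_0\beta^{-16})\le\tfrac12-\alpha^*(\beta)\le\min\Big\{\frac1{50},\ \frac\beta{13},\ \exp(-c/\beta)\Big\}.$$
*Under (A1) and (A2) alone, the corresponding supremum lies in $[12/25,\,1/2)$.*

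We have not evaluated $c$ and $C_0$. Conditions (a) and (b) are the ones meant for computation, while (c) and Theorem 9 describe the threshold as $\beta\to0$.

## 4. Numerical Result

On $\Omega=X=C[0,1]$, consider the integral equation $T(x)=0$ with
$$T(x)(s)=x(s)-\cos\pi s-\mu\int_0^1G(s,\theta)\,\psi(x(\theta))\,d\theta,\qquad\mu>0,$$
where $G(s,\theta)=\min\{s,\theta\}(1-\max\{s,\theta\})$. Take $x_0=0$, and let $\psi(v)$ be $v|v|$ or $v^2$. Then $T'(0)=I$ and $\rho=1$. Since $\int_0^1G(s,\theta)\,d\theta\le1/8$, we may take $k=\alpha=\mu/4$.

For $\psi(v)=v^2$ we have $\beta=0$. With these constants, the theorem of [4] requires $\mu<1.412$, whereas Theorem 8 gives convergence for all $\mu\le2$.

For $\psi(v)=v|v|$ the operator has no second derivative at $x_0$, so [4] does not apply for any $\mu$. Theorem 8(a) applies for $\mu\le1.92$. At $\mu=1.92$, the solution lies in $\overline B(0,5/3)$ and is unique in $B(0,5/2)$. Table 1 lists the a priori bounds of Theorem 8 in this extreme case, rounded upwards.

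**Table 1:** Bounds for $k\|x_n-x^*\|$ at $\alpha=0.48$

| $n$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| bound | 0.8 | 0.187 | 0.1 | 0.0834 | 0.0483 | $9.35\cdot10^{-3}$ | $6.81\cdot10^{-5}$ | $2.63\cdot10^{-11}$ |
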